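# Community Detection in an Arbitrary Graph with Markovian Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov Stochastic Block Model (MSBM), the communities of successive nodes form a Markov chain and the edges are independent given the communities. We keep the chain and give up the model for the edges. An adversary who knows the communities may build any sparse graph, provided that it ignores the arrival order inside each community. We give a polynomial-time algorithm that weakly recovers the communities whenever a spectral radius, computed from the chain and the block edge densities alone, exceeds one.

For two symmetric communities with autocorrelation $\theta$, average degree $d$ and assortativity $\lambda\ge0$, the condition reads $2\theta^2d\lambda^2>1-\theta^2$. It is exact: when it fails, no estimator succeeds on a suitable union of cliques. We also determine the threshold of the MSBM itself for two symmetric communities, namely $(1+\theta^2)d\lambda^2>1-\theta^2$.

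## 1 Introduction

Guarantees for community detection in sparse networks usually rest on independent edges. Real networks contain triangles, hubs, spurious links and competing partitions. They also often come with something that classical models discard, the order in which the nodes joined. We show that this order can replace the independence of the edges, and we compute the exact cost of the replacement.

**Thresholds in sparse block models.** Consider the Stochastic Block Model (SBM) with two symmetric communities and average degree $d$, in which a fraction $(1+\lambda)/2$ of the edges lies inside the communities. One can do better than guessing if and only if $d\lambda^2>1$. This Kesten–Stigum threshold was predicted in [8] and proved in [19, 22, 23]. For more communities, the corresponding condition is sufficient for efficient recovery [1].

**Robustness to spurious links.** The threshold survives $\delta n$ adversarial edge modifications for a small constant $\delta$ [9, 20]; see also [14]. It does not survive a monotone adversary, who may only add edges inside communities and delete edges between them [21].

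The model closest to ours is that of Makarychev, Makarychev and Vijayaraghavan [18]. They superpose two adversarial graphs through a random permutation that preserves the communities. They obtain a balanced cut of small cost, and they point out that the planted partition cannot be recovered in their setting. We know of no exact recovery threshold for a graph that is constrained only through its block densities.

**Communities that follow a Markov chain.** Duchemin [10] introduced the MSBM, a growth model in which the community of each new node depends on that of its predecessor. He clusters the graph with the method of [12], which ignores the order, and obtains a partial recovery bound when the degree exceeds a large constant. The order is used afterwards, in a hidden Markov heuristic that makes predictions less sensitive to clustering errors. His conclusion suggests that this approach could help with graphs containing fake links.

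A different model, with one graph per time step and labels that drift between snapshots, is studied by the cavity method in [11]. The factor $(1+\theta^2)/(1-\theta^2)$ of our Theorem 3 already appears there.

**Model and motivations.** The suggestion in [10] raises a question: *if nothing is assumed about how the edges were produced, how much does the arrival order reveal?* Without the order, even a perfectly assortative graph can be useless. A union of small monochromatic cliques does not tell which cliques share a colour. Without the graph, the order is useless too. We determine when the two together suffice.

**Contributions.** For two symmetric communities with $\lambda\geq 0$, the exact conditions for weak recovery are the following.

| | Independent labels | Markovian labels |
|---|---|---|
| Independent edges | $d\lambda^2>1$ [19, 22, 23] | $d\lambda^2\,\dfrac{1+\theta^2}{1-\theta^2}>1$ (Theorem 3) |
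| Worst-case graph | never (Theorem 2) | $d\lambda^2\,\dfrac{2\theta^2}{1-\theta^2}>1$ (Theorems 1 and 2) |

The two factors in the last column are $\sum_{t\in\mathbb Z}\theta^{2|t|}$ and $\sum_{t\ne0}\theta^{2|t|}$. Thus an unrestricted adversary removes exactly the term of lag zero. For $\theta=0.9$, the critical value of $d\lambda^2$ is about $0.105$ with independent edges and $0.117$ in the worst case. When $\theta^2>1/3$, the worst graph with Markovian arrivals has a lower threshold than the ordinary SBM.

Our algorithm covers any number of communities and any irreducible aperiodic chain, reversible or not.

**Outline.** Section 2 defines the model and Section 3 presents the results. Appendix A describes the algorithm and Appendix B contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\preceq$ for the semidefinite order. An event holds with high probability (w.h.p.) if its probability tends to one. All parameters are fixed as $n\to\infty$.

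## 2 Model

**Markovian arrivals.** Let $(C_i)_{i\in\mathbb Z}$ be a stationary, irreducible and aperiodic Markov chain on $[K]$, with transition matrix $P$ and invariant law $\pi$. Node $i\in[n]$ is the $i$-th to arrive and belongs to community $C_i$. Put $C=(C_1,\dots,C_n)$ and $G_a=\{i\in[n]:C_i=a\}$.

We observe the adjacency matrix $X$ of a simple graph, indexed in order of arrival. For a permutation $\tau$, let $X^\tau_{ij}=X_{\tau(i)\tau(j)}$. Let $\mathfrak S_C$ be the group of permutations that preserve every $G_a$.

**Assumption A1 (the graph ignores the order).** Given $C$, the matrices $X^\tau$ and $X$ have the same law for every $\tau\in\mathfrak S_C$.

**Assumption A2 (uniformly integrable degrees).** There is a function $\omega$ with $\omega(\Delta)\to0$ as $\Delta\to\infty$ such that, for each $\Delta$, w.h.p.
$$\frac1n\sum_i\deg(i)\mathbf 1_{\deg(i)>\Delta}\le\omega(\Delta).$$

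**Assumption A3 (block densities).** There are $d>0$ and a symmetric matrix $Q$ with $\sum_bQ_{ab}\pi_b=d$ for all $a$, such that
$$\frac1{|G_a|}\sum_{i\in G_a,\,j\in G_b}X_{ij}\longrightarrow Q_{ab}\pi_b\quad\text{in probability.}$$

Under A1, an adversary chooses any labelled graph with the right community sizes. The nodes of each community are then assigned uniformly to the arrival times of that community. Assumption A2 prevents all the edges from sitting on $o(n)$ nodes. Equal average degrees in A3 are the usual hard case, since otherwise the degrees are already informative.

The sparse MSBM, in which the $X_{ij}\sim\mathrm{Ber}(Q_{C_iC_j}/n)$ are independent given $C$, satisfies all three assumptions.

**Signal-to-noise ratio.** Let $m=K-1$, and fix $\varphi:[K]\to\mathbb R^m$ with $\mathbb E_\pi\varphi=0$ and $\mathbb E_\pi\varphi\varphi^\top=I$. The constant function and the coordinates of $\varphi$ form an orthonormal basis of $L^2(\pi)$. Set
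$$\Lambda=\frac1d\sum_{a,b}\pi_a\pi_bQ_{ab}\,\varphi(a)\varphi(b)^\top,\qquad R_t=\mathbb E\big[\varphi(C_0)\varphi(C_t)^\top\big].$$
Then $R_{-t}=R_t^\top$, the $R_t$ decay geometrically, and
$$\sum_bQ_{ab}\pi_b\varphi(b)=d\Lambda\varphi(a),\qquad \mathbb E[\varphi(C_t)\mid C_0=a]=R_t^\top\varphi(a).\tag{1}$$
Define two linear maps on real $m\times m$ matrices:
$$\mathcal L(\Gamma)=d\,\Lambda\Gamma\Lambda,\qquad\mathcal R(\Gamma)=\sum_{t\ne0}R_t\Gamma R_t^\top.$$
Both are self-adjoint for the trace inner product, and both preserve positive semidefinite matrices. The number $\rho(\mathcal L)$ is the classical Kesten–Stigum ratio.

In the *symmetric case*, $K=2$, $P_{11}=P_{22}=(1+\theta)/2$ with $|\theta|<1$, $Q_{11}=Q_{22}=d(1+\lambda)$ and $Q_{12}=d(1-\lambda)$. We then write $\sigma_i=\varphi(C_i)\in\{\pm1\}$. The two maps are multiplication by $d\lambda^2$ and by $2\theta^2/(1-\theta^2)$.

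**Error measure.** Following [1], an algorithm achieves *weak recovery* if it returns $\hat S\subset[n]$ such that, for some constant $c>0$, w.h.p.
$$\max_{a,b}\left(\frac{|\hat S\cap G_a|}{|G_a|}-\frac{|\hat S\cap G_b|}{|G_b|}\right)\ge c.$$
In the symmetric case, this means a misclassification proportion bounded away from $1/2$.

## 3 Estimation procedure and theoretical results

### 3.1 Recovery in an arbitrary graph

**Theorem 1.** *Suppose that $\rho(\mathcal L\mathcal R)>1$. There is a randomized polynomial-time algorithm, depending only on $(P,Q,\omega)$, that achieves weak recovery for every graph model satisfying A1–A3.*

As an example, take the symmetric MSBM and add spurious links. Let them form any independent, uniformly relabelled graph with uniformly integrable degrees and average degree $D$. This graph may have communities of its own, stronger than the true ones. Theorem 1 finds the true ones as soon as
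$$\frac{(d\lambda)^2}{d+D}\cdot\frac{2\theta^2}{1-\theta^2}>1.$$

The proof has three steps.

i) **Walks that alternate between the graph and time.** We follow an edge, jump by a nonzero lag in the arrival order, and repeat. Each jump lands at an essentially uniform node of some community. These walks therefore form a tree, however many short cycles the graph has. A similar tree appears in [13] for a graph with an added random matching. On this tree we build a martingale of Kesten–Stigum type [17].

ii) **A small subspace.** The martingale depends on the unknown labels. A Frobenius norm bound shows that it lies close to a computable subspace of dimension $\delta n$, with $\delta$ as small as we wish. Walks of constant length suffice, as in [3, 20], and we need no bound on their operator norm.

iii) **Selection by the most recent arrivals.** The subspace is built without the order of the last $\varepsilon n$ nodes. Among vectors near it, correlation along that order can only come from the communities. We maximize this correlation by semidefinite programming. This combines cross-validation, used for block models in [15], with the principle of slow feature analysis [24].

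### 3.2 A least favourable graph

**Theorem 2.** *Consider the symmetric case with $\lambda\in[0,1]$, and suppose that*
$$d\lambda^2\,\frac{2\theta^2}{1-\theta^2}\le1.$$
*There is a graph model satisfying A1–A3, with degrees at most $d+1$, in which every estimator $\hat\sigma\in\{\pm1\}^n$ satisfies $\mathbb E\langle\hat\sigma,\sigma\rangle^2=o(n^2)$. In particular, weak recovery is impossible.*

The estimator may know the model and has unlimited computing time. Theorems 1 and 2 thus give the exact worst-case threshold, including the critical point, with no computational gap.

The graph in Theorem 2 is a disjoint union of cliques. Its edges have the prescribed correlation, and its longer paths add no information.

### 3.3 The threshold of the MSBM

With independent edges, a walk may also follow several edges in a row. This restores the lag-zero term.

**Theorem 3.** *In the sparse MSBM, weak recovery is achievable in polynomial time if*
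$$\rho\big(\mathcal L(\mathrm{Id}+\mathcal R)\big)>\max\{1,\rho(\mathcal L)\}.$$
*In the symmetric case with $\lambda\in[-1,1]$, weak recovery is possible if and only if*
$$d\lambda^2\,\frac{1+\theta^2}{1-\theta^2}>1,$$
*and it is then achievable in polynomial time.*

At or below the classical threshold, the first condition is simply $\rho(\mathcal L(\mathrm{Id}+\mathcal R))>1$. For two symmetric communities, Theorem 3 replaces the large constant required in [10] by the exact one.

## 4 Conclusion

Markovian arrivals make communities recoverable with no generative model for the edges. For two symmetric assortative communities, the price of an adversarial graph is one term in a geometric series.

We do not claim that Theorem 1 is sharp for $\lambda<0$, for asymmetric communities or for $K>2$. The algorithm uses the parameters $(P,Q)$, and the correlation that it guarantees is a small constant. Finding the optimal worst-case accuracy above the threshold remains open.

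# Appendix

**Guidelines for the Appendix.** Section A presents the algorithm for graphs with coloured edges, a generality needed for Theorem 3. Sections B.1, B.2 and B.3 prove Theorems 1, 2 and 3.

## A Clustering algorithm

Let $X^1,\dots,X^S$ be graphs on $[n]$ with disjoint edge sets. We assume that the tuple satisfies A1, with one permutation acting on all colours, and that the union satisfies A2. We also assume that each $X^s$ satisfies A3, with associated quantities $d_s$ and $\Lambda_s$. In Sections A and B.1,
$$\mathcal L(\Gamma)=\sum_sd_s\Lambda_s\Gamma\Lambda_s.$$

The algorithm uses constants $\ell,t_0,\varepsilon,\Delta,\eta,L_0,L,\delta,k$, which are chosen in Section B.1. Let $H$ be the set of the last $h=\lfloor\varepsilon n\rfloor$ nodes. For $x\in\mathbb R^H$, let $\bar x$ be its mean and let $|x|^2=h^{-1}\sum_ix_i^2$. For $z=(x,y)\in\mathbb R^H\times\mathbb R^H$, put $|z|^2=|x|^2+|y|^2$ and
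$$F(z)=\frac1h\sum_{i:\ i,\,i+t_0\in H}(x_i-\bar x)(y_{i+t_0}-\bar y).$$
Given a subspace $V\subset\mathbb R^H$, let $\operatorname{dist}(z)$ be the $|\cdot|$-distance from $z$ to $V\times V$. Define the quadratic forms
$$\operatorname{pen}(z)=\eta|z|^2+\frac{16}\eta\operatorname{dist}(z)^2,\qquad\Psi(z)=F(z)-\operatorname{pen}(z).$$

**Algorithm 1.**

1. Delete all edges incident to a node of total degree larger than $\Delta$.
2. Form the $nm\times nm$ matrix $B$ with blocks
$$B_{ij}=\sum_s\sum_{u\notin H}X^s_{iu}\,\Lambda_sR_{j-u}\,\mathbf 1_{j\notin H,\ 0<|j-u|\le\ell}.$$
3. Let $N$ be the matrix whose row $i\in H$ lists all the entries of the blocks $(B^k)_{ij}$, $j\in[n]$. Let $V\subset\mathbb R^H$ be spanned by:
   - the left singular vectors of $N$ whose squared singular value exceeds $2\|N\|^2/(\delta h)$;
   - the $m$ coordinates, restricted to $H$, of the vectors $B^j(\mathbf 1\otimes v)$, for $0\le j<k$ and $v\in\mathbb R^m$.
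4. Compute an approximate maximizer $\hat z=(\hat x,\hat y)\in[-L,L]^{2h}$ of $\Psi$, as in Lemma 5.
5. Put each $i\in H$ in $\hat S$ independently with probability $(1+\hat x_i/L)/2$.

The first family in Step 3 has at most $\delta h/2$ members, and the second spans at most $km^2$ dimensions. Hence $\dim V\le\delta h$ for large $n$.

The matrix $B$ vanishes on the columns indexed by $H$ and uses no lag inside $H$. Consequently $V$ is *equivariant*: if $\upsilon$ permutes $H$ and fixes the other nodes, then
$$V(X^\upsilon)=\{x\circ\upsilon:x\in V(X)\}.\tag{2}$$

**Proposition 1.** *If $\rho(\mathcal L\mathcal R)>1$, the constants can be chosen, as functions of $P$, $\omega$ and the block densities, so that Algorithm 1 achieves weak recovery.*

Theorem 1 is the case $S=1$.

## B Proofs

### B.1 Proof of Theorem 1

We prove Proposition 1. The letter $\kappa$ denotes constants that may depend on $\ell,\varepsilon,\Delta$ and the parameters, but never on $n,j,k,\eta,\delta$. For the analysis only, $\Pi x$ is the vector obtained by averaging $x\in\mathbb R^H$ over each set $H\cap G_a$, and $\Pi(x,y)=(\Pi x,\Pi y)$.

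**I. Choice of $\ell$, $t_0$, $\varepsilon$ and $\Delta$.**

Let $\mathcal R_\ell$ be the sum defining $\mathcal R$, restricted to $0<|t|\le\ell$. By continuity of the spectral radius, we can fix $\ell$ such that $\Phi=\mathcal L\mathcal R_\ell$ has $\rho:=\rho(\Phi)>1$. Fix $r\in(\sqrt\rho,\rho)$ that is not the modulus of an eigenvalue of $\Phi$, and fix $q\in(\sqrt\rho/r,1)$. Since $(qr)^2>\rho$,
$$\operatorname{tr}\Phi^k(I)\le\kappa\,(qr)^{2k}\qquad(k\ge0).\tag{3}$$
For a linear map $\mathcal A$ close to $\Phi$, let $E_{\mathcal A}$ be its spectral projector onto the eigenvalues of modulus larger than $r$.

**Lemma 1.** *There are $\Gamma,\Gamma'$ in the range of $E_\Phi$, a lag $t_0\in[\ell]$ and indices $p,p'$ such that $(\Gamma R_{t_0}\Gamma'^\top)_{pp'}=2$.*

*Proof.* We have $\mathcal R_\ell\Phi=\Phi^*\mathcal R_\ell$. Since $E_\Phi$ is a real polynomial in $\Phi$, it follows that $\mathcal R_\ell E_\Phi=E_\Phi^*\mathcal R_\ell$.

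Take $\Gamma\ne0$ in the range of $E_\Phi$. Then $\Phi\Gamma\ne0$, so $\mathcal R_\ell\Gamma\neq0$. With $\Gamma'=E_\Phi\mathcal R_\ell\Gamma$,
$$\sum_{0<|t|\le\ell}\operatorname{tr}\big(R_t\,\Gamma R_{-t}\Gamma'^\top\big)=\langle\Gamma',\mathcal R_\ell\Gamma\rangle=\langle\mathcal R_\ell\Gamma,\mathcal R_\ell E_\Phi\Gamma\rangle=\|\mathcal R_\ell\Gamma\|^2>0.$$
Hence $\Gamma R_t\Gamma'^\top\ne0$ for some $0<|t|\le\ell$. If $t<0$, transpose and exchange $\Gamma$ and $\Gamma'$. Then rescale. ∎

Put $\Gamma_0=E_{\mathcal A}\Gamma$. Let $\Gamma_k$ be the element of the range of $E_{\mathcal A}$ with $\mathcal A^k\Gamma_k=\Gamma_0$, and define $\Gamma_k'$ likewise. Cauchy's formula gives
$$\Gamma_k=\mathbf 1_{k=0}\,\Gamma-\frac1{2\pi\mathrm i}\oint_{|w|=r}w^{-k}(w-\mathcal A)^{-1}\Gamma\,dw.$$
The resolvent is continuous and bounded on this circle for $\mathcal A$ near $\Phi$. So there is a neighbourhood $\mathcal U$ of $\Phi$ such that, for all $\mathcal A\in\mathcal U$,
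$$\mathcal A\Gamma_{k+1}=\Gamma_k,\qquad\|\Gamma_k\|\le\kappa r^{-k},\qquad(\Gamma_0R_{t_0}\Gamma_0'^\top)_{pp'}\ge\tfrac32,\tag{4}$$
and the first two relations also hold for $\Gamma'$.

From now on, $X^s$ denotes the graph after Step 1. It still satisfies A1. Let $D^s_{ab}=|G_a|^{-1}\sum_{i\in G_a,j\in G_b}X^s_{ij}$. There are a unique vector $\beta_s$ and a unique matrix $M_s$ with
$$\sum_bD^s_{ab}\varphi(b)=\beta_s+M_s\varphi(a)\qquad(a\in[K]).$$
For any $m\times m$ matrix $\Theta$, set
$$\mathcal A(\Theta)=(1-\varepsilon)\sum_s\Lambda_s\mathcal R_\ell(\Theta)M_s,\qquad\beta(\Theta)=(1-\varepsilon)\sum_s\Lambda_s\mathcal R_\ell(\Theta)\beta_s.$$
Step 1 deletes at most $\omega(\Delta)n$ edges w.h.p. By A3 and (1), $M_s=d_s\Lambda_s+O(\omega(\Delta))+o(1)$. We can therefore fix $\varepsilon$ small and $\Delta$ large so that, w.h.p.,
$$\mathcal A\in\mathcal U\qquad\text{and}\qquad(1-\varepsilon)\sum_bD^s_{ab}\le d_s\quad\text{for all }s,a.\tag{5}$$

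**II. The alternating walks form a tree.**

By A1 we may write $X=A^\tau$. Here $A$ has the law of $X$ given $C$, and $\tau$ is uniform in $\mathfrak S_C$ and conditionally independent of $A$. The numbers $D^s_{ab}$ are the same for $A$ and $X$.

In Steps II and III we condition on $(C,A)$. We assume that (5) holds. We also assume that the empirical law of the windows $(C_{i-\ell},\dots,C_{i+\ell})$ is within $o(1)$ of the stationary law, both over $H$ and over its complement. This holds w.h.p. by the ergodic theorem. All estimates below are uniform over such pairs $(C,A)$.

A *move* from $i$ is a pair $(u,j)$ with $X^s_{iu}=1$ for some $s$, $u,j\notin H$ and $0<|j-u|\le\ell$. It ends at $j$ and has weight $\Lambda_sR_{j-u}$. The block $(B^k)_{ij}$ is the sum, over sequences of $k$ moves from $i$ to $j$, of the ordered product of the weights. The sequences of moves from $i$ form a rooted tree $\mathcal T(i)$. Its edges carry these weights, and its vertices carry the community of their endpoint.

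We compare it with a branching process $\mathcal T_a$, whose root has type $a$ and reproduces as follows.

- Draw a uniform node $v\in G_a$.
- For each neighbour $u$ of $v$ in $A$, of colour $s$, do the following independently with probability $1-\varepsilon$. Run the two-sided chain $(C'_t)$ from $C'_0=C_u$. For each $0<|t|\le\ell$, create a child of type $C'_t$, attached with weight $\Lambda_sR_t$.

Children reproduce independently given their types, by the same rule.

**Lemma 2.** *Fix $k$. For every bounded function $f$ of the first $k$ generations,*
$$\frac1{|H\cap G_a|}\sum_{i\in H\cap G_a}f(\mathcal T(i))-\mathbb Ef(\mathcal T_a)\longrightarrow0\quad\text{in probability,}$$
*uniformly over $f$ with a given bound. Moreover, w.h.p., for all but $o(h)$ nodes $i\in H$ the sequences of $k$ moves from $i$ have distinct endpoints.*

*Proof.* View $\tau$ as a matching of times to nodes of $A$, and reveal it one value at a time. Starting from $i$, reveal $\tau(i)$. Then reveal $\tau^{-1}(u)$ for each neighbour $u$ of $\tau(i)$, then $\tau(j)$ for each admissible time $j$ near $\tau^{-1}(u)$, and so on. Call a node or a time *met* once it has been revealed or scheduled for revelation.

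Only $O(1)$ values are revealed. Each is uniform among the unused elements of a community of size proportional to $n$. Hence, with probability $1-O(1/n)$:

- no revealed node is within distance one in $A$ of a node met earlier;
- no revealed time is within $\ell$ of a time met earlier, of $1$, or of $n-h$.

On this event all scheduled elements are new and distinct, so the endpoints are distinct. The exploration can also be coupled with sampling with replacement, up to an error $O(1/n)$.

A uniform time in $G_b$ lies in $H$ with probability $\varepsilon+o(1)$. Otherwise its window has the law of the chain started from $b$, up to $o(1)$. So the first $k$ generations of $\mathcal T(i)$ are within $o(1)$ of those of $\mathcal T_{C_i}$ in total variation.

The same exploration from two distinct roots couples their trees with independent branching processes. Chebyshev's inequality gives the first claim, and Markov's inequality gives the second. ∎

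For an $\mathbb R^m$-valued function $Y$ of a tree, let $BY$ be the sum, over the children of the root, of the weight times the value of $Y$ on the child's subtree. This notation agrees with the action of the matrix $B$ on $(Y(\mathcal T(i)))_i$. We use two facts, in which each hypothesis is assumed for all $a$:
$$\mathbb EY(\mathcal T_a)=\Theta\varphi(a)\ \Longrightarrow\ \mathbb E\,BY(\mathcal T_a)=\mathcal A(\Theta)\varphi(a)+\beta(\Theta),\tag{6}$$
$$\mathbb EY(\mathcal T_a)=0,\ \ \mathbb E\,YY^\top(\mathcal T_a)\preceq\Sigma\ \Longrightarrow\ \mathbb E\,BY(\mathcal T_a)=0,\ \ \mathbb E\,(BY)(BY)^\top(\mathcal T_a)\preceq\Phi(\Sigma).\tag{7}$$

For (6), a neighbour of colour $s$ and type $b$ contributes $(1-\varepsilon)\Lambda_s\mathcal R_\ell(\Theta)\varphi(b)$ on average, by (1). It remains to sum against $D^s_{ab}$.

For (7), condition on the first generation. The values at the children are independent and centred, so the cross terms vanish. A neighbour of colour $s$ then contributes at most $(1-\varepsilon)\Lambda_s\mathcal R_\ell(\Sigma)\Lambda_s$, and (5) concludes.

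**III. The subspace contains a signal.**

**Lemma 3.** *There is a constant $\kappa_0$ with the following property. For each $\eta>0$ there is $L_0\ge1$ such that, for each $\delta\in(0,1)$, there is $k$ for which w.h.p. some $z^*\in[-L_0,L_0]^{2h}$ satisfies*
$$|z^*|^2\le\kappa_0,\qquad\operatorname{dist}(z^*)\le\eta/4,\qquad F(\Pi z^*)\ge1.$$

*Proof.* Let $g_k=(\Gamma_k\varphi(C_i))_{i\in[n]}$ and
$$x^{(k)}=B^kg_k-\sum_{j=0}^{k-1}B^j\big(\mathbf 1\otimes\beta(\Gamma_{j+1})\big).$$
Then $x^{(k+1)}-x^{(k)}=B^ke_k$, where $e_k=Bg_{k+1}-\mathbf 1\otimes\beta(\Gamma_{k+1})-g_k$.

The value of each of these vectors at $i$ is a bounded function of finitely many generations of $\mathcal T(i)$. We may therefore evaluate them on $\mathcal T_a$. By (4) and (6), $e_k(\mathcal T_a)$ is centred for every $a$, and its norm is at most $\kappa r^{-k}$. Applying (7) $k$ times and using (3),
$$\mathbb E\,B^ke_k(\mathcal T_a)=0,\qquad\mathbb E\|B^ke_k(\mathcal T_a)\|^2\le\kappa q^{2k}.$$
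Summing the increments, we obtain for $j<k$
$$\mathbb E\,x^{(j)}(\mathcal T_a)=\Gamma_0\varphi(a),\qquad\mathbb E\|x^{(j)}(\mathcal T_a)\|^2\le\kappa,\qquad\mathbb E\|(x^{(k)}-x^{(j)})(\mathcal T_a)\|^2\le\kappa q^{2j}.\tag{8}$$
By Lemma 2, the averages over $H\cap G_a$ satisfy (8) up to $o(1)$, w.h.p.

We next bound $N$. For a vertex $v$ of generation $k$ in $\mathcal T_a$, let $W_v$ be the product of the weights from the root to $v$. The induction used in (7) gives $\mathbb E\sum_vW_vW_v^\top\preceq\Phi^k(I)$. When the endpoints are distinct, the squared norm of row $i$ of $N$ is $\sum_v\|W_v\|^2$, computed on $\mathcal T(i)$. The $o(h)$ other rows have bounded norm. Hence, by Lemma 2 and (3), w.h.p.
$$\|N\|^2\le\kappa h(qr)^{2k}.$$

Each coordinate of $B^kg_k$, restricted to $H$, has the form $Nw$ with $\|w\|^2=\|g_k\|^2\le\kappa nr^{-2k}$. By the definition of $V$, its squared $|\cdot|$-distance to $V$ is at most
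$$\frac1h\cdot\frac{2\|N\|^2}{\delta h}\cdot\kappa nr^{-2k}\le\frac{\kappa q^{2k}}\delta.$$
The coordinates of the other terms of $x^{(k)}$ lie in $V$.

Let $x^*$ be coordinate $p$ of $x^{(j)}$, restricted to $H$. Let $y^*$ be coordinate $p'$ of the same construction applied to $\Gamma'$, and put $z^*=(x^*,y^*)$. We have shown that, w.h.p.,
$$|z^*|^2\le\kappa_0,\qquad\operatorname{dist}(z^*)\le\kappa q^j+\kappa q^k\delta^{-1/2},$$
with $\kappa_0$ independent of $j$ and $k$.

Choose $j$ so that the first term is at most $\eta/8$. Since the degrees are at most $\Delta$, the entries of $z^*$ are bounded by a constant $L_0$ that depends on $j$ but not on $k$ or $\delta$. Given $\delta$, choose $k>j$ so that the second term is at most $\eta/8$.

Finally, the first identity in (8), the convergence of the windows on $H$, and (4) give
$$F(\Pi z^*)=(\Gamma_0R_{t_0}\Gamma_0'^\top)_{pp'}+o(1)\ge1\quad\text{w.h.p.}\qquad∎$$

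**IV. The held-out order cannot be overfitted.**

**Lemma 4.** *For $L\ge1$ and $\eta\in(0,1)$ there is $\delta\in(0,1)$ with the following property. If $V$ satisfies (2) and $\dim V\le\delta h$, then w.h.p.*
$$|F(z)-F(\Pi z)|\le\operatorname{pen}(z)+5\eta\qquad\text{for all }z\in[-L,L]^{2h}.$$

*Proof.* Let $\upsilon$ be a uniform permutation of $H$ that preserves communities. By A1, $X^\upsilon$ has the law of $X$ given $C$. By (2), it suffices to fix $C$ and $V$ and to prove the bound for the quadratic form
$$J(z)=F(z\circ\upsilon)-F(\Pi z).$$
We may assume that every $H\cap G_a$ has size proportional to $h$. Since $|F(z)|\le|z|^2/2$, we have $|J(z)|\le|z|^2$.

Fix $z$ in the cube. For $i\ne i'$, the pair $(\upsilon(i),\upsilon(i'))$ is uniform among pairs of distinct nodes in the corresponding communities. Hence $\mathbb EJ(z)=O(L^2/h)$. A transposition changes at most four terms of $F$, and so changes $F$ by at most $32L^2/h$. Revealing $\upsilon$ one value at a time, the Azuma–Hoeffding inequality gives, for large $n$,
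$$\mathbb P(|J(z)|>\eta)\le2\exp\left(-\frac{\eta^2h}{10^4L^4}\right).$$

The projection of the cube onto $V\times V$ lies in a ball of radius $\sqrt2L$. It can be covered by at most $(1+6L/\eta)^{2\delta h}$ closed balls of radius $\eta/2$. For each ball, choose a point $z'$ of the cube that projects into it and, subject to this, minimizes $\operatorname{dist}(z')$. If $\delta$ is small enough, a union bound gives $|J(z')|\le\eta$ for all these points, w.h.p.

Any $z$ in the cube has a representative $z'$ with $e:=|z-z'|\le\eta+2\operatorname{dist}(z)$. Therefore
$$|J(z)-J(z')|\le e(2|z|+e)\le\eta|z|^2+\frac{2e^2}\eta\le\operatorname{pen}(z)+4\eta.\qquad∎$$

**V. Approximate maximization.**

The next lemma is the Gaussian rounding of [6].

**Lemma 5.** *For $\eta\in(0,1)$ and $L_0\ge1$ there is $L\ge L_0$, not depending on $V$, with the following property. A randomized polynomial-time procedure returns $\hat z\in[-L,L]^{2h}$ such that, w.h.p.,*
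$$\Psi(\hat z)\ge\max_{z\in[-L_0,L_0]^{2h}}\Psi(z)-\eta.$$

*Proof.* We have $|\Psi(z)|\le18|z|^2/\eta$. Maximize $\mathbb E\Psi(g)$ over centred Gaussian vectors $g$ whose coordinates have variance at most $L_0^2$. This is a semidefinite program in the covariance of $g$. Its value is at least the maximum in the statement, because $zz^\top$ is feasible. Solve it to accuracy $\eta/3$.

Let $\tilde g$ be $g$ with its coordinates clipped to $[-L,L]$. Then $\mathbb E|g-\tilde g|^2\le6L_0^4/L^2$ and $\mathbb E|g+\tilde g|^2\le8L_0^2$. By Cauchy–Schwarz, $|\mathbb E\Psi(g)-\mathbb E\Psi(\tilde g)|\le\eta/3$ for $L$ large enough.

Since $|\Psi(\tilde g)|\le36L^2/\eta$, the event $\Psi(\tilde g)\ge\mathbb E\Psi(\tilde g)-\eta/3$ has probability bounded away from zero. Return the best of $n$ independent samples. ∎

**VI. Conclusion.**

Take $\eta=1/(4\kappa_0+26)$. Choose in turn $L_0$ by Lemma 3, $L$ by Lemma 5, $\delta$ by Lemma 4, and $k$ by Lemma 3. Then $\operatorname{pen}(z^*)\le\eta(\kappa_0+1)$. Applying Lemma 4 to both $\hat z$ and $z^*$, we get w.h.p.
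$$F(\Pi\hat z)\ge\Psi(\hat z)-5\eta\ge\Psi(z^*)-6\eta\ge F(\Pi z^*)-2\operatorname{pen}(z^*)-11\eta\ge\tfrac12.$$
By Cauchy–Schwarz, $F(\Pi\hat z)\le L\,|\Pi\hat x-\bar{\hat x}\mathbf 1|$. So the means of $\hat x$ over two of the sets $H\cap G_a$ differ by at least $1/(2L)$.

Since $|H\cap G_a|/|G_a|\to\varepsilon$, Step 5 and Hoeffding's inequality give weak recovery with $c=\varepsilon/(5L^2)$. Each step takes polynomial time. ∎

### B.2 Proof of Theorem 2

For $x\in[-1,1]$, let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\ \ge\ \tfrac{x^2}2+\tfrac{x^4}{12}.$$
Let $\mu$ be the law of $\sigma$, and let $\mathcal G=\{\sigma:|\sum_i\sigma_i|\le n^{2/3}\}$. By Chebyshev's inequality, $\mu(\mathcal G)\to1$.

We first state a criterion of second moment type, in the spirit of [4, 22].

**Lemma 6.** *Suppose that, given $\sigma$, the observation has density $Z_\sigma$ with respect to a fixed law $\mathbb P_0$. Suppose also that, for each $\gamma>0$,*
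$$\sum_{\substack{\sigma,\sigma'\in\mathcal G\\|\langle\sigma,\sigma'\rangle|\ge\gamma n}}\mu(\sigma)\mu(\sigma')\,\mathbb E_0[Z_\sigma Z_{\sigma'}]\longrightarrow0.\tag{9}$$
*Then $\mathbb E\langle\hat\sigma,\sigma\rangle^2=o(n^2)$ for every estimator $\hat\sigma\in\{\pm1\}^n$.*

*Proof.* Put $Z=\sum_\sigma\mu(\sigma)Z_\sigma$, and let $\sigma'$ be a sample from the posterior. The triple formed by $\sigma$, $\sigma'$ and the observation has law $\mu(\sigma)\mu(\sigma')Z_\sigma Z_{\sigma'}Z^{-1}\,d\mathbb P_0$.

For any $u>0$, we have $\mathbb P(Z<u)\le u$. Hence $\mathbb P(|\langle\sigma,\sigma'\rangle|\ge\gamma n)$ is at most $2\mu(\mathcal G^c)+u$ plus $u^{-1}$ times the sum in (9). It follows that $\mathbb E\langle\sigma,\sigma'\rangle^2=o(n^2)$.

If $M$ is the posterior mean of $\sigma\sigma^\top$, then
$$\mathbb E\langle\hat\sigma,\sigma\rangle^2=\mathbb E\langle\hat\sigma\hat\sigma^\top,M\rangle\le n\big(\mathbb E\|M\|^2\big)^{1/2}=n\big(\mathbb E\langle\sigma,\sigma'\rangle^2\big)^{1/2}=o(n^2).\qquad∎$$

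A sub-Gaussian bound on the overlaps would not be enough here. We need a comparison with the entropy $I$, of the kind given by entropic independence [2]. On a forest it follows from the usual tree recursion (see [16]).

**Lemma 7.** *Let $(\xi_v)$ be signs on a finite forest, with independent uniform roots and independent sign flips along the edges. Suppose that edge $e$ has correlation $a_e\in[0,1)$. Let $U$ be a set of $n$ vertices, and suppose that $n^{-1}\sum_{u,v\in U}\mathbb E\xi_u\xi_v\le\chi$. Then, for $x\in[0,1]$,*
$$\mathbb P\Big(\sum_{v\in U}\xi_v\ge xn\Big)\le e^{-nI(x)/\chi}.$$
*Suppose now that $U$ is a whole path, with $n\ge2$, $a_e=a\in(0,1)$ and $\chi=(1+a)/(1-a)$. Then for each $\gamma>0$ the bound improves by a factor $e^{-c_\gamma n}$, with $c_\gamma>0$, uniformly over $x\ge\gamma$.*

*Proof.* Tilt the law by $\exp(y\sum_{U}\xi_u)$ with $y\ge0$, and root the component of $v$ at $v$. The tilted mean of $\xi_v$ is $\tanh y_v$, where, recursively from the leaves,
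$$y_w=y\mathbf 1_{w\in U}+\sum_{w'\text{ child of }w}\operatorname{artanh}(a_{ww'}\tanh y_{w'}).$$
By concavity of $\tanh$, we have $\operatorname{artanh}(a\tanh y)\le ay$ for $y\geq0$. By induction, $0\le y_v\le y\sum_{u\in U}\mathbb E\xi_u\xi_v$. Jensen's inequality then gives
$$\frac d{dy}\log\mathbb E\,e^{y\sum_U\xi_u}\le n\tanh(\chi y).$$
So the logarithmic moment generating function is at most $(n/\chi)\log\cosh(\chi y)$. The Chernoff bound at $y=\operatorname{artanh}(x)/\chi$ proves the first claim. For $x=1$, let $y\to\infty$.

For the path, the function $\psi(y)=ay-\operatorname{artanh}(a\tanh y)$ is positive and increasing on $(0,\infty)$. Every root has a child $w$ with $y_w\ge y$, so $y_v\le\chi y-\psi(y)$. The Chernoff exponent therefore improves by at least $nc_\gamma$, where
$$c_\gamma=\int_0^{\operatorname{artanh}(\gamma)/\chi}\big[\tanh(\chi y)-\tanh(\chi y-\psi(y))\big]\,dy>0.\qquad∎$$

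Put
$$\chi_T=\frac{1+\theta^2}{1-\theta^2},\qquad\chi_G=1+d\lambda^2.$$
The hypothesis of Theorem 2 is $(\chi_T-1)(\chi_G-1)\le1$, which is equivalent to
$$\frac1{\chi_T}+\frac1{\chi_G}\ge1.\tag{10}$$
Under $\mu\otimes\mu$, the products $\sigma_i\sigma'_i$ form a symmetric chain with correlation $\theta^2$. By Lemma 7 and symmetry, for $|x|\ge\gamma$,
$$\mu\otimes\mu\big(\langle\sigma,\sigma'\rangle=xn\big)\le\exp\big(-nI(x)/\chi_T-c_\gamma n\big).\tag{11}$$
Here $c_\gamma>0$ if $\theta\ne0$, and we set $c_\gamma=0$ if $\theta=0$.

**I. The construction.**

Let $A$ be a fixed graph on $n$ nodes, made of disjoint cliques of sizes $\lfloor d\rfloor+1$ and $\lfloor d\rfloor+2$ and of $O(1)$ isolated nodes. Choose the proportions so that its average degree is at most $d$ and tends to $d$.

Put $\lambda_n=\lambda(1-1/n)$, and let $\nu$ be the following law on labellings $\zeta\in\{\pm1\}^n$ of $A$. Each component receives an independent uniform hidden sign. Each of its nodes copies that sign independently, with correlation $\sqrt{\lambda_n}$. Adjacent labels then have correlation $\lambda_n$.

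Given $\sigma$, draw $\zeta$ from $\nu$ conditioned on $\sum\zeta_v=\sum\sigma_i$. Then draw a uniform bijection $\tau$ with $\zeta\circ\tau=\sigma$, and set $X=A^\tau$. Assumptions A1 and A2 hold.

The conditioning is cheap. Uniformly over $\sigma\in\mathcal G$,
$$\nu\Big(\sum_v\zeta_v=\sum_i\sigma_i\Big)\ge e^{-o(n)}.\tag{12}$$
Indeed, $\nu(\mathcal G)\to1$, and any $\zeta\in\mathcal G$ can be given the required sum by at most $n^{2/3}$ flips. Each flip changes $\nu(\zeta)$ by a factor at most $(1+\sqrt{\lambda_n})/(1-\sqrt{\lambda_n})\le4n$. Each resulting labelling comes from at most $(n+1)^{n^{2/3}}$ labellings. This proves (12).

Under $\nu$, the block edge counts are sums of independent bounded contributions, one for each clique. Deviations of order $n$ thus have exponentially small probability. By (12), A3 holds with the required parameters $d$ and $\lambda$.

**II. The second moment.**

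We give the estimator the bijection $\tau$ itself, which determines $X$. Let $\mathbb P_0$ be the uniform law on bijections, and let $n_+$ be the number of positive $\sigma_i$. For $\sigma\in\mathcal G$, (12) gives
$$Z_\sigma(\tau)=\binom n{n_+}\frac{\nu(\sigma\circ\tau^{-1})}{\nu(\sum\zeta_v=\sum\sigma_i)}\le e^{o(n)}\,2^n\,\nu(\sigma\circ\tau^{-1}).$$

Let $\sigma,\sigma'\in\mathcal G$ with $\langle\sigma,\sigma'\rangle=xn$. Under $\mathbb P_0$, the pair $(\sigma\circ\tau^{-1},\sigma'\circ\tau^{-1})$ is uniform among the pairs with the same $2\times2$ contingency table. The frequencies in this table are $(1\pm x)/4+o(1)$. By Stirling's formula there are $4^ne^{-nI(x)+o(n)}$ such pairs, uniformly in $x$. Therefore
$$\mathbb E_0[Z_\sigma Z_{\sigma'}]\le e^{nI(x)+o(n)}\;\nu\otimes\nu\big(\langle\zeta,\zeta'\rangle=xn\big).$$

Under $\nu\otimes\nu$, the products $\zeta_v\zeta'_v$ are the leaves of a forest of stars with edge correlation $\lambda_n$. The correlations of a leaf $v$ with all the leaves sum to $1+\deg(v)\lambda_n^2$. Lemma 7 thus applies with $\chi=\chi_G$, and
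$$\mathbb E_0[Z_\sigma Z_{\sigma'}]\le\exp\big(nI(x)(1-1/\chi_G)+o(n)\big).$$

With (11), the sum in (9) is at most
$$(n+1)\max_{|x|\ge\gamma}\exp\Big(nI(x)\Big(1-\frac1{\chi_G}-\frac1{\chi_T}\Big)-c_\gamma n+o(n)\Big).$$
If $\theta\ne0$, this tends to zero by (10) and $c_\gamma>0$. If $\theta=0$, then $\chi_T=1$ and the exponent is at most $-nI(\gamma)/\chi_G+o(n)$. Lemma 6 concludes the proof. ∎

### B.3 Proof of Theorem 3

**I. Recovery.**

Let $X^s$ join the pairs of nodes at graph distance exactly $s$, for $s\le S$. These graphs have disjoint edge sets and jointly satisfy A1.

Given $C$, the graph is an SBM whose community proportions tend to $\pi$. We use the standard local description of such graphs [5]. The neighbourhoods of two distinct nodes converge to independent multitype Poisson branching processes, with mean matrix $T=(Q_{ab}\pi_b)_{a,b}$. The sizes of balls of fixed radius have bounded moments.

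It follows that the union of the $X^s$ satisfies A2. It also follows that $X^s$ satisfies A3, with limiting mean counts $(T^s)_{ab}$. By (1), $d_s=d^s$ and $\Lambda_s=\Lambda^s$. With $\mathcal L$ as in Section 2, Proposition 1 therefore applies as soon as
$$\rho\Big(\sum_{s=1}^S\mathcal L^s\mathcal R\Big)>1.\tag{13}$$

Let $\rho_1=\rho(\mathcal L(\mathrm{Id}+\mathcal R))$. The spectral radius of a positive map on a matrix algebra is an eigenvalue, with a positive semidefinite eigenmatrix [7]. Taking real parts, there is a real nonzero $\Gamma\succeq0$ with $\mathcal L\Gamma+\mathcal L\mathcal R\Gamma=\rho_1\Gamma$. Since $\rho_1>\rho(\mathcal L)$,
$$\Gamma=\sum_{s\ge1}\rho_1^{-s}\mathcal L^s\mathcal R\Gamma.$$
The partial sums increase to $\Gamma$ in the semidefinite order, so their ranges lie in that of $\Gamma$. For large $S$, the $S$-th partial sum therefore dominates $\rho_1^{-1/2}\Gamma$. As $\rho_1>1$,
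$$\sum_{s=1}^S\mathcal L^s\mathcal R\Gamma\succeq\rho_1\sum_{s=1}^S\rho_1^{-s}\mathcal L^s\mathcal R\Gamma\succeq\sqrt{\rho_1}\,\Gamma.$$
Iterating this inequality proves (13).

In the symmetric case, $\rho_1=d\lambda^2\chi_T$. If $\rho_1>1$ and $\theta\ne0$, then also $\rho_1>d\lambda^2=\rho(\mathcal L)$, and the argument above applies. If $\theta=0$, the model is the ordinary SBM, for which polynomial-time weak recovery when $d\lambda^2>1$ is proved in [19, 23].

**II. Impossibility.**

Suppose that $d\lambda^2\chi_T\le1$. Let $\mathbb P_0$ be the Erdős–Rényi law with edge probability $p_0=d/n$. Then
$$Z_\sigma=\prod_{i<j}\Big(1+\lambda\sigma_i\sigma_j\frac{X_{ij}-p_0}{1-p_0}\Big).$$
For $\langle\sigma,\sigma'\rangle=xn$,
$$\mathbb E_0[Z_\sigma Z_{\sigma'}]=\prod_{i<j}\Big(1+\frac{\lambda^2p_0}{1-p_0}\sigma_i\sigma_j\sigma'_i\sigma'_j\Big)\le\exp\Big(\frac{nd\lambda^2x^2}2+O(1)\Big).$$
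By (11) and $I(x)\ge x^2/2+x^4/12$, the sum in (9) is at most
$$(n+1)\exp\Big(-\frac{n\gamma^4}{12\chi_T}+O(1)\Big),$$
which tends to zero. Lemma 6 concludes the proof. ∎
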